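# Exact Almost-Everywhere Convergence Orders for Generalized Eigenfunctions Computed with Rational Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the order at which the rational wave packets of Colbrook, Horning and Xie converge to generalized eigenfunctions. Let $A$ be self-adjoint with an invariant nuclear rigging, and let $f$ be a test vector. At Lebesgue-almost every energy $\lambda$ where the spectral density of $f$ is positive, a rational kernel of order $m$ has weak-\* order of convergence exactly $\min\{m,\sigma(\lambda)\}$. The exponent $\sigma(\lambda)$ measures nontangential smoothness of the resolvent and does not depend on the kernel. We assume neither Hölder continuity nor absence of singular spectrum. When the density has Hölder exponent above $m$, we also remove the logarithm from the known error bound.

We give two applications that include Cantor spectra. For discrete one-frequency quasi-periodic Schrödinger operators with any analytic potential, irrational frequency and phase, the full order $m$ is attained at almost every energy of positive density. For operators whose spectrum lies in an explicit Cantor set of positive measure, the order is zero at almost every such energy.

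## 1 Introduction

The modes associated with a continuous spectrum do not belong to the Hilbert space $H$ on which the operator acts. They are functionals on a space $\Phi\subset H$ of test vectors, and they form a complete system when $\Phi$ is nuclear and invariant [10]. A numerical method must approach them through ordinary vectors. Those vectors become more expensive to compute as their spectral width shrinks, so the rate of convergence governs the cost.

Colbrook, Horning and Xie [7] construct such vectors $u_\lambda^{(\epsilon)}$ from $2m$ values of the resolvent at distance comparable to $\epsilon$ from $\lambda$. Their Theorem 2 assumes that the spectrum is absolutely continuous on an interval and that the mixed spectral density $\rho_{f,\phi}$ is of class $C^{n,\alpha}$ there. At interior points it gives

$$
\big|\langle u_\lambda^{(\epsilon)},\phi\rangle-\rho_f(\lambda)\langle u_\lambda|\phi\rangle\big|=\mathcal O(\epsilon^{n+\alpha})+\mathcal O\big(\epsilon^m\log(1/\epsilon)\big),\tag{1}
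$$

where $u_\lambda$ is the generalized eigenfunction. This builds on the estimates for spectral measures of Colbrook, Horning and Townsend [6, Theorem 5.2], who note that the logarithm arises when the $m$th moment of the kernel is not absolutely convergent. An analogue for unitary operators appears in [5]. Three questions remain.

- The estimate (1) is only an upper bound. *What is the true order, and can a different choice of poles raise it?*
- A continuous density supported on a nowhere dense set vanishes, so (1) gives no rate for a nonzero limit on a Cantor spectrum. *Are high-order kernels still of high order there?*
- Without smoothness, [7, Theorem 1] gives convergence almost everywhere but no rate. *Can the geometry of the spectrum alone rule out every algebraic rate?*

Our main result, Theorem 2, answers the first question. At almost every $\lambda$ with $\rho_f(\lambda)>0$, the weak-\* order is exactly $\min\{m,\sigma(\lambda)\}$, where $\sigma$ is defined by the resolvent alone. The lower bound comes from a pointwise estimate (Theorem 1), which contains (1) and removes its logarithm when $n+\alpha>m$. The upper bound is a converse theorem: a rate for one kernel on a measurable set forces nontangential smoothness of the resolvent at almost every point of that set.

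The other two questions have affirmative answers in the following cases. Theorem 4 gives the full order $m$, at almost every energy of positive density, for all analytic one-frequency quasi-periodic Schrödinger operators on $\mathbb Z$. Liouville frequencies are included. Theorem 3 shows that, at almost every energy of positive density, an algebraic rate requires gaps within distance $d$ to have length $o(d/\log(1/d))$.

Throughout, "almost every" refers to Lebesgue measure. Singular spectrum may be present, but we do not approximate the eigenfunctions that belong to it. Orders are suprema of exponents, so the converse does not detect logarithmic factors.

Several ideas come from classical analysis. Converse and saturation theorems for *uniform* rates of convolution operators are well established; see Shapiro [15]. Obtaining full regularity almost everywhere from one restricted difference quotient goes back to Marcinkiewicz and Zygmund [13]. Our exponent is a relative of the harmonic derivatives of Stein and Zygmund [16, Chapter VIII] and of Meyer's weak scaling exponent [14]. Our converse combines the two-constants theorem with the observation that a rational kernel can be inverted locally, by a differential operator in $(\lambda,\epsilon)$.

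Section 2 defines the exponent, Section 3 states the convergence theory, and Section 4 treats quasi-periodic operators. Appendix A contains the proofs.

**Notation:** The inner product $\langle\cdot,\cdot\rangle$ and the pairing $\langle\cdot|\cdot\rangle$ are conjugate linear in the second slot. We write $\Lambda(A)$ for the spectrum, $E$ for the projection-valued measure, and $R_A(z)=(A-z)^{-1}$. A limit or estimate holds *nontangentially* at $\lambda\in\mathbb R$ if it holds as $z\to\lambda$ in every cone $0<|z-\lambda|\le\kappa|\operatorname{Im}z|$, with constants that may depend on $\kappa$. The circle is $\mathbb T=\mathbb R/\mathbb Z$, and $\|x\|_{\mathbb T}=\operatorname{dist}(x,\mathbb Z)$. The supremum of an empty set of exponents is $0$.

## 2 Resolvent regularity in a rigged Hilbert space

### 2.1 Spectral measures and generalized eigenfunctions

The following assumptions hold throughout. The operator $A$ is self-adjoint on a separable Hilbert space $H$. The space $\Phi\subset D(A)$ is countably Hilbert and nuclear, embeds densely and continuously in $H$, and satisfies $A\Phi\subset\Phi$. A vector $f\in\Phi$ is fixed.

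Choose defining norms for $\Phi$ with $\|\cdot\|\le\|\cdot\|_1\le\|\cdot\|_2\le\cdots$. Then $\Phi^*=\bigcup_k\Phi_{-k}$, where $\Phi_{-k}$ consists of the functionals bounded for $\|\cdot\|_k$ and carries the dual norm $\|\cdot\|_{-k}$.

Put $\mu_{f,\phi}=\langle E(\cdot)f,\phi\rangle$ and $\mu_f=\mu_{f,f}$. By [10, Chapter IV], there are generalized eigenfunctions $u_\lambda\in\Phi^*$, defined for $\mu_f$-almost every $\lambda$, such that

$$
\mathrm d\mu_{f,\phi}(\lambda)=\langle u_\lambda|\phi\rangle\,\mathrm d\mu_f(\lambda),\qquad\phi\in\Phi.\tag{2}
$$

Let $F(z)=\langle R_A(z)f,f\rangle$. We set $\rho_f(\lambda)=\pi^{-1}\lim_{y\downarrow0}\operatorname{Im}F(\lambda+iy)$ where this limit exists and is finite, and $\rho_f(\lambda)=0$ elsewhere. By Fatou's theorem, $\rho_f$ is the density of the absolutely continuous part of $\mu_f$. That part is carried by

$$
\Sigma_f=\{\lambda\in\mathbb R:\rho_f(\lambda)>0\}.
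$$

### 2.2 The resolvent exponent

To handle several topologies at once, call $J$ an *observation* if it is a bounded linear map from some $D(A^p)$, $p\ge0$, with the graph norm, into a complex Banach space $X$. Examples are:

- the coefficient $\langle\cdot,\phi\rangle$, for $\phi\in\Phi$;
- the inclusion $J_k:H\to\Phi_{-k}$;
- for an elliptic differential operator with smooth coefficients, restriction to $C^r$ of a closed interior ball, which is bounded for large $p$ by elliptic regularity.

Since $f\in D(A^p)$, the function $G_J(z)=JR_A(z)f$ is holomorphic off the real axis, and

$$
\|G_J(z)\|\le C/|\operatorname{Im}z|.\tag{3}
$$

**Definition 1.** Let $s>0$. The function $G_J$ is *$s$-regular at $\lambda$* if, for some integer $k>s$,

$$
\|G_J^{(k)}(z)\|=k!\,\|JR_A(z)^{k+1}f\|=\mathcal O(|z-\lambda|^{s-k})\quad\text{nontangentially at }\lambda.
$$

Let $\sigma_J(\lambda)\in[0,\infty]$ be the supremum of these $s$. When $J=\langle\cdot,\phi\rangle$ we write $G_\phi$ and $\sigma_\phi$. The *resolvent exponent* is $\sigma(\lambda)=\inf_{\phi\in\Phi}\sigma_\phi(\lambda)$.

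The next criteria are of a classical kind. The first is a pointwise condition of Calderón–Zygmund type [4], and the second uses Lusin's area integral [16].

**Proposition 1.** *Let $s>0$ and $\phi\in\Phi$.*

*(a) Suppose that, for some polynomial $P$, the total variation of $\mu_{f,\phi}-P(t)\,\mathrm dt$ on $[\lambda-h,\lambda+h]$ is $\mathcal O(h^{s+1})$ as $h\downarrow0$. Then $G_\phi$ is $s$-regular at $\lambda$.*

*(b) If $\mu_{f,\phi}=\rho\,\mathrm dt$ with $\rho$ in the Sobolev space $H^s(\mathbb R)$, then $G_\phi$ is $s$-regular almost everywhere.*

The proof is in Appendix A.1.

### 2.3 Two basic examples

**Hölder densities.** Under the hypotheses of (1) with $n+\alpha>0$, Taylor's theorem verifies Proposition 1(a) with $s=n+\alpha$ at each interior point.

**Dense jumps and embedded eigenvalues.** Let $n\ge1$, and suppose that $\mu_{f,\phi}=\rho\,\mathrm dt+\sum_jc_j\delta_{t_j}$ on an interval. Assume that the weak derivative $\rho^{(n-1)}$ has bounded variation and that $\sum_j|c_j|^{1/(n+1)}<\infty$.

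At almost every $\lambda$ in the interval, $\rho^{(n-1)}$ is differentiable and the finite measure $\sum_j|c_j|^{1/(n+1)}\delta_{t_j}$ gives $[\lambda-h,\lambda+h]$ mass $\mathcal O(h)$. The original atoms then contribute $\mathcal O(h^{n+1})$, so Proposition 1(a) applies with $s=n$. Both the atoms and the jumps of $\rho^{(n-1)}$ may be dense.

## 3 Convergence orders of wave packets

### 3.1 Rational kernels as extrapolation rules

A rational kernel of order $m\ge1$ is specified by distinct poles $a_1,\dots,a_m$ in the upper half-plane. Its residues are determined by

$$
\sum_j\alpha_j=1,\qquad\sum_j\alpha_ja_j^l=0\quad(1\le l\le m-1).\tag{4}
$$

These are the Lagrange weights for extrapolation to $0$, so $\alpha_j=\prod_{l\ne j}a_l/(a_l-a_j)\ne0$. Applying the extrapolation rule to $z^m-\prod_j(z-a_j)$ gives

$$
\beta:=\sum_j\alpha_ja_j^m=(-1)^{m-1}a_1\cdots a_m\ne0.
$$

The wave packet is

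$$
u_\lambda^{(\epsilon)}=\frac1{2\pi i}\sum_{j=1}^m\Big[\alpha_jR_A(\lambda+\epsilon a_j)-\overline{\alpha}_jR_A(\lambda+\epsilon\overline a_j)\Big]f.\tag{5}
$$

This is the family of [7], with the normalizing factor written out. Reflecting the argument of the kernel only replaces $a_j$ by $-\overline a_j$. The choice $m=1$, $a_1=i$ is the Poisson kernel.

**Definition 2.** Let $\operatorname{ord}_J(\lambda)$ be the supremum of those $s>0$ for which $Ju_\lambda^{(\epsilon)}$ converges in $X$, with error $\mathcal O(\epsilon^s)$, as $\epsilon\downarrow0$. The *weak-\* order* is $\operatorname{ord}(\lambda)=\inf_{\phi\in\Phi}\operatorname{ord}_\phi(\lambda)$.

### 3.2 Convergence theory

We begin with a single energy. No hypothesis is imposed on an interval around it.

**Theorem 1** (Rates at a point). *Let $J$ be an observation, and suppose that $G=G_J$ is $s$-regular at $\lambda$. For integers $0\le l<s$, the derivative $G^{(l)}$ has nontangential limits $G_\pm^{(l)}$ from the upper and lower half-planes. Moreover, in the norm of $X$,*

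$$
Ju_\lambda^{(\epsilon)}-\frac{G_+-G_-}{2\pi i}=
\begin{cases}
\mathcal O(\epsilon^s),&s<m,\\[2pt]
\mathcal O(\epsilon^m\log(1/\epsilon)),&s=m,\\[4pt]
\dfrac{\beta G_+^{(m)}-\overline\beta G_-^{(m)}}{2\pi i\,m!}\,\epsilon^m+o(\epsilon^m),&s>m.
\end{cases}
$$

The proof is in Appendix A.1. Together with Proposition 1(a), the theorem recovers (1). It improves (1) to $\mathcal O(\epsilon^m)$ for every rational kernel when $n+\alpha>m$.

The logarithm can occur when $s=m$. For the density $1+|t|$ on $[-1,1]$, the Poisson error at $0$ is $(2/\pi)\epsilon\log(1/\epsilon)+\mathcal O(\epsilon)$.

Our main theorem shows that the exponent supplied by Theorem 1 is almost always the true one.

**Theorem 2** (Exact order). *Fix a rational kernel of order $m$.*

*(a) For each observation $J$,*

$$
\min\{m,\sigma_J(\lambda)\}\le\operatorname{ord}_J(\lambda)\le\sigma_J(\lambda).
$$

*The first inequality holds for every $\lambda\in\mathbb R$, and the second for almost every $\lambda\in\mathbb R$.*

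*(b) For almost every $\lambda\in\Sigma_f$,*

$$
\operatorname{ord}(\lambda)=\min\{m,\sigma(\lambda)\},
$$

*and for each $0<s<\min\{m,\sigma(\lambda)\}$ there is a $k$ such that*

$$
\|u_\lambda^{(\epsilon)}-\rho_f(\lambda)u_\lambda\|_{-k}=\mathcal O(\epsilon^s).
$$

The proof is in Appendix A.2. By (b), any two kernels of order $m$ have the same weak-\* order almost everywhere on $\Sigma_f$. By (a), if a kernel falls short of its nominal order on some set, then no other fixed rational kernel, however many poles it has, does better on a subset of positive measure. Also, an algebraic rate for the wave packets forces both limits $JR_A(\lambda\pm i0)f$ to exist, outside a null set.

The null set in (a) is needed. If $\mu_f$ has density $2+\operatorname{sign}t$ on $[-1,1]$, the Poisson kernel gives $\langle u_0^{(\epsilon)},f\rangle=2+\mathcal O(\epsilon)$. Yet $F(iy)$ is unbounded, so $\sigma_f(0)=0$.

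The converse turns obstructions to smoothness into lower bounds for the error. The following obstruction depends only on the spectrum as a set.

**Theorem 3** (Spectral gaps). *Let $\lambda\in\Sigma_f$ satisfy $\sigma_f(\lambda)>0$. If $d_n\downarrow0$ and $I_n\subset[\lambda-d_n,\lambda+d_n]$ are open intervals disjoint from $\Lambda(A)$, then*

$$
|I_n|=o\big(d_n/\log(1/d_n)\big).\tag{6}
$$

*Consequently, for each rational kernel, $\operatorname{ord}_f(\lambda)=\operatorname{ord}(\lambda)=0$ at almost every $\lambda\in\Sigma_f$ for which some such sequence violates (6).*

The proof is in Appendix A.3.

### 3.3 Example: a spectrum that allows no algebraic rate

Start from $[0,1]$. At step $n\ge1$, remove the open middle fraction $\eta_n$ of each remaining interval, where $\eta_n=1/(n+1)$ if $n$ is a power of two and $\eta_n=4^{-n}$ otherwise. Since $\sum\eta_n<\infty$, the resulting Cantor set $\mathcal C$ has positive measure.

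Each $\lambda\in\mathcal C$ lies in an interval of length $d_n\le2^{1-n}$ from which step $n$ removes a gap $I_n$. Therefore

$$
|I_n|\log(1/d_n)/d_n\ge\eta_n(n-1)\log2,
$$

which does not tend to zero. So whenever $\Lambda(A)\subset\mathcal C$, the order is zero almost everywhere on $\Sigma_f$, for each rigging, each $f$ and each rational kernel.

Multiplication by $x$ on $L^2(\mathcal C)$ is a purely absolutely continuous example. It is a bounded Jacobi matrix in the basis of orthonormal polynomials, so the rapidly decreasing coefficient sequences give an invariant nuclear rigging.

## 4 Application to Quasi-Periodic Schrödinger Operators

Let $v:\mathbb T\to\mathbb R$ be real analytic, let $\omega$ be irrational, and let $\theta\in\mathbb T$. On $H=\ell^2(\mathbb Z)$ consider

$$
[Au](n)=u(n+1)+u(n-1)+v(\theta+n\omega)u(n).\tag{7}
$$

We take $\Phi$ to be the rapidly decreasing sequences, so that $u_\lambda$ is a sequence of polynomial growth.

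The best-known case is the almost Mathieu operator, $v(\theta)=2g\cos2\pi\theta$. For $0<g<1$ it has absolutely continuous spectrum [11, 12], and its spectrum is a Cantor set [2]. The estimate (1) then applies only where its limit is zero. For quasi-periodic operators, Hölder continuity of the spectral *measures* is studied in [3] and their profiles at gap edges in [19]. We need a different property, namely an expansion of the resolvent to all orders at typical energies.

**Theorem 4** (Full order for analytic potentials). *Let $A$ be given by (7), with any real analytic $v$, any irrational $\omega$ and any $\theta$, and let $f\in\Phi$. For almost every $\lambda\in\Sigma_f$ we have $\sigma(\lambda)=\infty$. At these energies, every rational kernel of every order $m$ has $\operatorname{ord}(\lambda)=m$ and satisfies*

$$
\big|u_\lambda^{(\epsilon)}(n)-\rho_f(\lambda)u_\lambda(n)\big|\le C\,\epsilon^m(1+|n|)^m,\qquad n\in\mathbb Z,\quad0<\epsilon\le1,
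$$

*with $C$ independent of $n$ and $\epsilon$.*

The proof, in Appendix A.4, starts from the theorem of Avila, Fayad and Krikorian [1] that conjugates the transfer matrices to rotations. For Liouville $\omega$ the rotation angle cannot in general be made constant. We therefore solve a difference equation with a variable coefficient at each order in $z-\lambda$. Passing to an iterate whose shift is very small is a device taken from [1, 9]. Related variable-coefficient equations occur in [18].

## Appendix A. Proofs of the direct and converse estimates

### A.1 Rates at a point

**Proof of Proposition 1.** Recall that $G_\phi(z)=\int(t-z)^{-1}\,\mathrm d\mu_{f,\phi}(t)$, and fix an integer $k>s$.

(a) Write $\mu_{f,\phi}=P\chi_{[\lambda-1,\lambda+1]}\,\mathrm dt+\nu$. By contour deformation, the Cauchy transform of the first term continues holomorphically across $\lambda$ from either half-plane. Since $\nu$ is finite, $|\nu|([\lambda-h,\lambda+h])\le Ch^{s+1}$ for all $h>0$. In a cone, $|t-z|\ge c(|t-\lambda|+r)$ with $r=|z-\lambda|$. A dyadic decomposition gives

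$$
\int\frac{\mathrm d|\nu|(t)}{|t-z|^{k+1}}\le C\sum_{j\ge0}(2^jr)^{s-k}=\mathcal O(r^{s-k}).
$$

(b) Plancherel's theorem gives

$$
\iint_{\mathbb R^2}|y|^{2(k-s)-1}|G_\phi^{(k)}(x+iy)|^2\,\mathrm dx\,\mathrm dy=C\int|\xi|^{2s}|\hat\rho(\xi)|^2\,\mathrm d\xi<\infty.
$$

By Fubini's theorem, for almost every $\lambda$ the function $|y|^{2(k-s)-2}|G_\phi^{(k)}|^2$ is integrable over every cone at $\lambda$. The mean value inequality on the disc of radius $|y|/2$ about $x+iy$ then gives $|G_\phi^{(k)}(x+iy)|\le C|y|^{s-k}$ in each cone. ∎

**Lemma 1.** *Let $G$ be $s$-regular at $\lambda$, and let $l\ge0$ be an integer. Nontangentially at $\lambda$:*

- *if $l>s$, then $G^{(l)}=\mathcal O(|z-\lambda|^{s-l})$;*
- *if $l=s$, then $G^{(l)}=\mathcal O(\log(1/|z-\lambda|))$;*
- *if $l<s$, then $G^{(l)}$ has a limit from each half-plane.*

*Proof.* Let $k$ be as in Definition 1. For $l>k$, use Cauchy's estimate on the disc of radius $|\operatorname{Im}z|/2$ about $z$, which lies in a wider cone. For $s\le l<k$, integrate repeatedly along rays through $\lambda$.

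For $l<s$, downward induction gives $G^{(l+1)}=\mathcal O(|z-\lambda|^{-\eta})$ for some $\eta<1$. So $G^{(l)}$ converges along rays. Its oscillation on the arc of radius $r$ in either half of a cone is $\mathcal O(r^{1-\eta})$, so the limit is nontangential. ∎

**Proof of Theorem 1.** The limits exist by Lemma 1. Put $T(\epsilon)=\sum_j\alpha_jG(\lambda+\epsilon a_j)$. Then $T(0+)=G_+$ and

$$
T'(\epsilon)=\sum_j\alpha_ja_jG'(\lambda+\epsilon a_j).
$$

By (4), the weights $\alpha_ja_j$ annihilate polynomials of degree at most $m-2$. Subtract the Taylor polynomial of that degree of $a\mapsto G'(\lambda+\epsilon a)$ at $a_1$, taking it to be zero if $m=1$. This gives

$$
\|T'(\epsilon)\|\le C\epsilon^{m-1}\max_{a\in\operatorname{conv}\{a_1,\dots,a_m\}}\|G^{(m)}(\lambda+\epsilon a)\|.\tag{8}
$$

The points $\lambda+\epsilon a$ lie in a fixed cone. For $s\le m$, insert Lemma 1 into (8) and integrate from $0$ to $\epsilon$ to obtain the stated bounds for $T(\epsilon)-G_+$.

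For $s>m$, apply (8) to $G(z)-G_+^{(m)}(z-\lambda)^m/m!$. Its $m$th derivative tends to zero in the upper cone, so

$$
T(\epsilon)=G_++\beta G_+^{(m)}\epsilon^m/m!+o(\epsilon^m).
$$

The same argument applies in the lower half-plane with conjugate poles and residues. Subtracting the two results and using (5) finishes the proof. ∎

### A.2 The converse

We use the following form of the two-constants theorem.

**Lemma 2.** *Let $x_0\in\mathbb R$, $r>0$, $0<\delta\le1/6$ and $0<b<B$. Let $g$ be a Banach-space-valued function, holomorphic near the disc $|z-x_0|\le r$, with $\|g\|\le B$ on that disc. Suppose that $\|g\|\le b$ on the real diameter outside a set of measure at most $\delta^2r$. Then*

$$
\|g(z)\|\le B\,(b/B)^{1-6\delta}\qquad\text{for }|z-x_0|\le\delta r.
$$

*Proof.* Normalize to $x_0=0$ and $r=1$. The function $h=\log^+(\|g\|/b)/\log(B/b)$ is continuous and subharmonic, with $0\le h\le1$. The open set $Y=\{x\in(-1,1):h(x)>0\}$ has measure at most $\delta^2$.

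In the upper half-disc, the harmonic measure of the semicircle is $\frac2\pi\arg\frac{1+z}{1-z}$. This is at most $2\operatorname{Im}z$ for $|z|\le1/2$. Let $P_y$ be the Poisson kernel. The maximum principle in each half-disc gives

$$
h(x+iy)\le2|y|+(P_{|y|}*\chi_Y)(x),\qquad|x+iy|\le\tfrac12,\quad y\ne0.
$$

For $|z|\le\delta$, average this over the disc of radius $\delta$ about $z$, on which $|y|\le2\delta$. Since $P_{|y|}*\chi_Y$ has integral $|Y|$,

$$
h(z)\le4\delta+\frac{4\delta|Y|}{\pi\delta^2}\le6\delta.\qquad∎
$$

**Proof of Theorem 2(a).** The first inequality follows from Theorem 1. For the second, put $G=G_J$ and write

$$
U(x,t):=Ju_x^{(t)}=\sum_{l=1}^{2m}c_l\,G(x+tp_l).
$$

Here the $p_l$ are the poles $a_j$ and $\overline a_j$. They are distinct and nonreal, and every $c_l$ is nonzero.

*Step 1: density points.* For rational $s>0$ and integer $n\ge1$, define the closed set

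$$
S_{s,n}=\{x\in\mathbb R:\|U(x,t)-U(x,t')\|\le nt^s\text{ for all }0<t'\le t\le1\}.
$$

If $\operatorname{ord}_J(\lambda)>s$, then $\lambda\in S_{s,n}$ for some $n$. There are countably many such sets. By Lebesgue's density theorem, it suffices to prove that $\sigma_J(\lambda)\ge s$ at every density point $\lambda$ of $S=S_{s,n}$.

*Step 2: smallness on a complex bidisc.* Choose $0<c\le1/2$ such that $c(1+|p_l|)\le|\operatorname{Im}p_l|/2$ for all $l$. For real $x_0$ and $\epsilon>0$, the function

$$
V(x,t)=U(x,t)-U(x,\epsilon)
$$

is holomorphic near the complex bidisc $|x-x_0|\le c\epsilon$, $|t-\epsilon|\le c\epsilon$. By (3), it is bounded there by $B=C/\epsilon$.

Fix $\kappa\ge1$ and $0<\delta<1/6$. Because $\lambda$ is a density point, for all small $\epsilon$ and all real $x_0$ with $|x_0-\lambda|\le\kappa\epsilon$,

$$
\big|[x_0-c\epsilon,x_0+c\epsilon]\setminus S\big|\le\delta^2c\epsilon.
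$$

For $x\in S$ and real $t$ with $|t-\epsilon|\le c\epsilon$, we have $\|V(x,t)\|\le b:=n(2\epsilon)^s$.

Apply Lemma 2 in $t$, for each $x\in S$ with $|x-x_0|\le c\epsilon$. Then apply it in $x$, for each complex $t$ with $|t-\epsilon|\le\delta c\epsilon$. On the bidisc of radius $\delta c\epsilon$ about $(x_0,\epsilon)$ we obtain

$$
\|V\|\le B(b/B)^{(1-6\delta)^2}\le C\epsilon^{s'},\qquad s'=(s+1)(1-6\delta)^2-1.
$$

*Step 3: local inversion.* Fix an integer $k>s$ with $k\ge2m$. For $1\le j\le2m$,

$$
\partial_t^j\partial_x^{k-j}V(x_0,\epsilon)=\sum_{l=1}^{2m}p_l^j\,c_l\,G^{(k)}(x_0+\epsilon p_l).
$$

By Cauchy's estimates, the left side is $\mathcal O(\epsilon^{s'-k})$. The matrix $(p_l^j)_{j,l=1}^{2m}$ is invertible, since the $p_l$ are distinct and nonzero. Hence

$$
\|G^{(k)}(x_0+\epsilon p_l)\|\le C\epsilon^{s'-k}\qquad\text{for }|x_0-\lambda|\le\kappa\epsilon\text{ and }1\le l\le2m.
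$$

Every point $z$ of a given cone at $\lambda$ has the form $x_0+\epsilon a_1$ or $x_0+\epsilon\overline a_1$. Here $\epsilon=|\operatorname{Im}z|/\operatorname{Im}a_1$ is comparable to $|z-\lambda|$, and $|x_0-\lambda|\le\kappa\epsilon$ with $\kappa$ depending only on the cone and on $a_1$. The exponent $s'$ does not depend on $\kappa$, so $G$ is $s'$-regular at $\lambda$ whenever $s'>0$. Letting $\delta\downarrow0$ gives $\sigma_J(\lambda)\ge s$. ∎

**Proof of Theorem 2(b).** Part (a) gives $\operatorname{ord}\ge\min\{m,\sigma\}$ everywhere. Discard the exceptional sets of part (a) for the countably many inclusions $J_k$. Also fix a countable dense subset of $\Phi$. By (2) and Fatou's theorem, for almost every $\lambda\in\Sigma_f$ and all $\phi$ in this subset,

$$
\lim_{y\downarrow0}\frac{G_\phi(\lambda+iy)-G_\phi(\lambda-iy)}{2\pi i}=\rho_f(\lambda)\langle u_\lambda|\phi\rangle.\tag{9}
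$$

Fix $\lambda\in\Sigma_f$ outside all these null sets.

*The bound by $\sigma$, and norm convergence.* Let $0<s<\operatorname{ord}(\lambda)$. The functionals

$$
\epsilon^{-s}\big(u_\lambda^{(\epsilon)}-u_\lambda^{(\epsilon')}\big),\qquad0<\epsilon'\le\epsilon\le1,
$$

are pointwise bounded on the Fréchet space $\Phi$. By the Banach–Steinhaus theorem, they are bounded in some $\Phi_{-k}$. Thus $u_\lambda^{(\epsilon)}$ converges in $\Phi_{-k}$ with error $\mathcal O(\epsilon^s)$.

Part (a) now gives $\sigma_{J_k}(\lambda)\ge s$. Since $|G_\phi^{(l)}|\le\|\phi\|_k\|G_{J_k}^{(l)}\|_{-k}$, it follows that $\sigma(\lambda)\ge s$. Therefore $\operatorname{ord}(\lambda)\le\sigma(\lambda)$. By Theorem 1 and (9), the limit agrees with $\rho_f(\lambda)u_\lambda$ on a dense subset of $\Phi$, and hence everywhere.

*The bound by $m$.* It remains to show that $\operatorname{ord}(\lambda)\le m$ when $\sigma(\lambda)>m$. The following argument works at every such point of $\Sigma_f$. For $\phi=(A-\lambda)^jf\in\Phi$,

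$$
G_\phi(z)=\int\frac{(t-\lambda)^j}{t-z}\,\mathrm d\mu_f(t)=(z-\lambda)^jF(z)+Q_j(z),
$$

where $Q_j$ is a polynomial of degree $j-1$ with leading coefficient $\|f\|^2$.

By Lemma 1, $F,\dots,F^{(m)}$ are nontangentially bounded. The limits of $G_\phi^{(m)}$ are therefore both $m!\|f\|^2$ when $j=m+1$, and they are $m!F_\pm$ when $j=m$. Since $F_-=\overline{F_+}$, the coefficients of $\epsilon^m$ in Theorem 1 for these two test vectors are

$$
\pi^{-1}\|f\|^2\operatorname{Im}\beta\qquad\text{and}\qquad\pi^{-1}\operatorname{Im}(\beta F_+).
$$

If the first vanishes, then $\beta$ is real and the second equals $\beta\rho_f(\lambda)\ne0$. So one of the two test vectors has order exactly $m$. ∎

### A.3 Spectral gaps

**Proof of Theorem 3.** Choose $0<s<\min\{1,\sigma_f(\lambda)\}$. Integrating the bound for $F'$ in Lemma 1 gives $F(z)-F_+=\mathcal O(|z-\lambda|^s)$ in upper cones. Since $\operatorname{Im}F_+=\pi\rho_f(\lambda)>0$, the function

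$$
W=\frac{F-F_+}{F-\overline{F_+}}
$$

maps the upper half-plane into the unit disc and is $\mathcal O(|z-\lambda|^s)$ in upper cones. So $h=-\log|W|$ is nonnegative and superharmonic.

On $I_n$, the function $F$ is holomorphic, real and strictly increasing. Hence $W$ maps $I_n$ injectively into the unit circle, and

$$
\int_{I_n}|W'(x)|\,\mathrm dx\le2\pi.\tag{10}
$$

Fix $0<\tau<1$, put $r=\tau d_n$, and let $x\in I_n$. Consider the rectangle $\{x+\xi+iy:|\xi|\le r,\ 0\le y\le r\}$. On its top side, $|z-\lambda|\le3d_n=(3/\tau)\operatorname{Im}z$. Thus $h\ge\frac s2\log(1/d_n)$ on that side for large $n$, uniformly in $x$. The minimum principle gives

$$
h(x+\xi+iy)\ge\frac s2\log(1/d_n)\,\cos\Big(\frac{\pi\xi}{2r}\Big)\,\frac{\sinh(\pi y/(2r))}{\sinh(\pi/2)}.
$$

Both sides vanish at $\xi=y=0$. Comparing normal derivatives there,

$$
|W'(x)|\ge\frac{\pi s}{4\sinh(\pi/2)}\,\frac{\log(1/d_n)}{\tau d_n}.
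$$

By (10), $\limsup_n|I_n|\log(1/d_n)/d_n\le8\tau\sinh(\pi/2)/s$. Letting $\tau\downarrow0$ proves (6).

If (6) fails at $\lambda\in\Sigma_f$, then $\sigma_f(\lambda)=0$. The last assertion follows from Theorem 2(a) with $J=\langle\cdot,f\rangle$. ∎

### A.4 Quasi-periodic operators

Call $\nu\in\mathbb R$ *nonresonant* if, for some $\gamma>0$,

$$
\|\nu+k\omega\|_{\mathbb T}\ge\gamma(1+|k|)^{-2}\quad(k\in\mathbb Z),\qquad\|q\nu\|_{\mathbb T}\ge\gamma q^{-2}\quad(q\ge1).\tag{11}
$$

For each $\omega$, almost every $\nu$ is nonresonant, by the Borel–Cantelli lemma.

**Lemma 3.** *Let $\omega$ be irrational, and let $\varphi\in C^\infty(\mathbb T,\mathbb R)$ have nonresonant mean $\nu$. Put $\mathcal Uw=e^{2\pi i\varphi}w(\cdot+\omega)$. Then $(I-\mathcal U)w=g$ has a solution $w\in C^\infty(\mathbb T)$ for every $g\in C^\infty(\mathbb T)$.*

*Proof.* Continuous solutions are unique. Indeed, if $\mathcal Uw=w$, then $|w|$ is constant. If $w\ne0$, write $w(\theta)=c\,e^{2\pi i(k\theta+\psi(\theta))}$ with $k\in\mathbb Z$ and $\psi\in C(\mathbb T,\mathbb R)$. Then $\varphi+k\omega+\psi(\cdot+\omega)-\psi$ is a constant integer. Its mean is $\nu+k\omega$, contradicting (11). It therefore suffices to find a $C^r$ solution for each $r$.

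Let $e_k(\theta)=e^{2\pi ik\theta}$. We claim that, for all sufficiently large integers $N$ and all $|k|\le N$, there is a smooth $w$ such that, for every integer $r\ge0$,

$$
\|w\|_{C^r}\le C_rN^{c_r},\qquad\|e_k-(I-\mathcal U)w\|_{C^r}\le C_rN^{r-2}.\tag{12}
$$

The constants $C_r$ and $c_r$ are independent of $N$ and $k$.

*Case 1: $\|q\omega\|_{\mathbb T}\ge N^{-5}$ for all $1\le q\le N$.* Let $\varphi_N$ be the Fourier truncation of $\varphi$ to frequencies of modulus at most $N$. Dividing Fourier coefficients gives a real trigonometric polynomial $\psi$ with

$$
\psi-\psi(\cdot+\omega)=\varphi_N-\nu,\qquad\|\psi\|_{C^r}\le C_rN^5.
$$

By the first condition in (11), Fourier series also solve

$$
h-e^{2\pi i\nu}h(\cdot+\omega)=e^{-2\pi i\psi}e_k,\qquad\|h\|_{C^r}\le C_r\|e^{-2\pi i\psi}e_k\|_{C^{r+3}}.
$$

Set $w=e^{2\pi i\psi}h$. Each of its $C^r$ norms is bounded by a power of $N$, and $w-e^{2\pi i\varphi_N}w(\cdot+\omega)=e_k$. The residual in (12) is $(e^{2\pi i\varphi}-e^{2\pi i\varphi_N})w(\cdot+\omega)$. Since $\varphi$ is smooth, this decays faster than any power of $N$ in each $C^r$.

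*Case 2: $\|q\omega\|_{\mathbb T}<N^{-5}$ for some $1\le q\le N$.* Take the least such $q$, and let $p$ be the integer nearest to $q\omega$. Minimality gives $\gcd(p,q)=1$. Since $\omega$ is irrational, $q$ is large when $N$ is large.

Put $\varphi^{[j]}=\sum_{l=0}^{j-1}\varphi(\cdot+l\omega)$, so that $\mathcal U^jh=e^{2\pi i\varphi^{[j]}}h(\cdot+j\omega)$. Replacing $\omega$ by $p/q$ changes $\varphi^{[q]}$ by at most $C_rqN^{-5}$ in $C^r$, and turns it into $q\sum_l\hat\varphi(lq)e_{lq}$. Therefore

$$
\|\varphi^{[q]}-q\nu\|_{C^r}\le C_rq^{-3}.
$$

By (11), $|1-e^{2\pi iq\nu}|\ge4\gamma q^{-2}$. So for large $N$, the function $d=1-e^{2\pi i\varphi^{[q]}}$ has no zeros, and $\|1/d\|_{C^r}\le C_rq^2$ for all $r$.

Set $h=e_k/d$ and $w=\sum_{j=0}^{q-1}\mathcal U^jh$. Then $\|h\|_{C^r}\le C_rN^{r+2}$. Since $\|\varphi^{[j]}\|_{C^r}\le C_rN$ for $j<q$, we also have $\|w\|_{C^r}\le C_rN^{2r+3}$. Finally, $(I-\mathcal U)w=h-\mathcal U^qh$, so

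$$
e_k-(I-\mathcal U)w=e^{2\pi i\varphi^{[q]}}\big(h(\cdot+q\omega)-h\big).
$$

The $C^r$ norm of this is at most $C_rN^{-5}\|h\|_{C^{r+1}}\le C_r'N^{r-2}$. This proves (12).

*From approximate to exact solutions.* Fix $r$ and an integer $R\ge\max\{c_r,1\}$. For a large integer $N_*$, put $N_k=\max\{|k|,N_*\}$. Let $\mathcal B$ be the Banach space with norm

$$
\|g\|_{\mathcal B}=\sum_k|\hat g(k)|N_k^R.
$$

It contains $C^\infty(\mathbb T)$ and embeds in $C(\mathbb T)$.

Let $w_k$ satisfy (12) with $N=N_k$, and put $\mathcal E_k=e_k-(I-\mathcal U)w_k$. Using $\sum_l|\hat h(l)|\le C\|h\|_{C^1}$, we get

$$
\|\mathcal E_k\|_{\mathcal B}\le C\big(N_k^R\|\mathcal E_k\|_{C^1}+\|\mathcal E_k\|_{C^{R+1}}\big)\le C'N_k^{R-1},
$$

with $C'$ independent of $k$ and $N_*$. Take $N_*\ge2C'$. Then $\mathcal E:e_k\mapsto\mathcal E_k$ has norm at most $1/2$ on $\mathcal B$, and $\mathcal P:e_k\mapsto w_k$ is bounded from $\mathcal B$ to $C^r$. Since $(I-\mathcal U)\mathcal P=I-\mathcal E$, the function $\mathcal P(I-\mathcal E)^{-1}g$ is a $C^r$ solution. ∎

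We next collect the published facts that we use. Let $L(\lambda)$ be the Lyapunov exponent of the transfer matrices

$$
S_\lambda(\theta)=\begin{pmatrix}\lambda-v(\theta)&-1\\1&0\end{pmatrix}
$$

over the rotation by $\omega$, and put $Z=\{\lambda:L(\lambda)=0\}$. Let $\mathcal N$ be the integrated density of states, which is continuous and nondecreasing from $0$ to $1$.

- **(F1)** For almost every $\lambda\in Z$, there is an analytic $Q:\mathbb T\to\mathrm{SL}(2,\mathbb R)$ such that $Q(\theta+\omega)S_\lambda(\theta)Q(\theta)^{-1}\in\mathrm{SO}(2)$ for all $\theta$ [1, Theorem 1.2].
- **(F2)** For almost every $\lambda\in Z$, we have $\mathcal N'(\lambda)>0$ [8].
- **(F3)** For every $\theta$, the absolutely continuous parts of the spectral measures of (7) are carried by $Z$. This is the Ishii–Pastur theorem combined with the independence of $\theta$ in [12, Theorem 1.5]; both are proved in [12].

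Let $Z_0$ be the set of $\lambda\in Z$ for which the conjugacy in (F1) exists and $\mathcal N(\lambda)$ is nonresonant. The map $\mathcal N$ pushes $\mathrm d\mathcal N$ forward to Lebesgue measure on $[0,1]$. So $\mathcal N'=0$ almost everywhere on the preimage of any Borel null set. By (F1) and (F2), $Z\setminus Z_0$ is null. By (F3), so is $\Sigma_f\setminus Z_0$.

For $\operatorname{Im}z>0$, let $M_\pm(\theta,z)$ be the $(0,0)$ entry of the resolvent of the restriction of (7) to $\pm n\ge0$. These Weyl functions are holomorphic in $z$, have positive imaginary part, and satisfy [17]

$$
M_\pm(\theta\pm\omega,z)+\frac1{M_\pm(\theta,z)}=v(\theta)-z,\qquad|M_\pm|\le\frac1{\operatorname{Im}z}.\tag{13}
$$

**Lemma 4.** *Let $\lambda\in Z_0$. In each upper cone, near $\lambda$ and uniformly in $\theta$, the functions $M_\pm$ and each of their $z$-derivatives are bounded, and $\operatorname{Im}M_\pm$ is bounded away from zero.*

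*Proof. Step 1: the leading term.* Let matrices act by Möbius transformations, and put $M_0(\theta)=-\big(Q(\theta)^{-1}\cdot(-i)\big)$. This function is smooth, and $y:=\operatorname{Im}M_0>0$. Rotations fix $-i$, so (F1) gives

$$
M_0(\theta+\omega)+\frac1{M_0(\theta)}=v(\theta)-\lambda,\qquad\text{and hence}\qquad y(\theta+\omega)=\frac{y(\theta)}{|M_0(\theta)|^2}.
$$

Put $\varphi=\pi^{-1}\arg M_0\in(0,1)$. We check that its mean is $\mathcal N(\lambda)$. The products $\psi_n=\prod_{j=1}^nM_0(\theta+j\omega)$, with $\psi_0=1$, solve

$$
-\psi_{n+1}-\psi_{n-1}+v(\theta+n\omega)\psi_n=\lambda\psi_n.
$$

This is the eigenvalue equation of (7) after conjugation by $(-1)^n$, and $\operatorname{Im}\psi$ is a nonzero solution vanishing at $0$. The argument of $\psi_n$ increases by less than $\pi$ at each step. So $\operatorname{Im}\psi$ has $\sum_{j=1}^n\varphi(\theta+j\omega)+\mathcal O(1)$ nodes in $[1,n]$. By Sturm's oscillation theorem [17, Chapter 4], this counts the Dirichlet eigenvalues on $[1,n]$ below $\lambda$, up to $\mathcal O(1)$. Dividing by $n$ and letting $n\to\infty$ gives $\int\varphi=\mathcal N(\lambda)$.

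*Step 2: a formal expansion.* Put $\zeta=z-\lambda$, and insert $\sum_{j\ge0}\zeta^jM_j(\theta)$ into the equation (13) for $M_+$. At order $j\ge1$ we need

$$
M_j(\cdot+\omega)-M_j/M_0^2=g_j,
$$

where $g_j$ is a polynomial in $1/M_0,M_1,\dots,M_{j-1}$. With $M_j=yw$, this becomes

$$
w-e^{2\pi i\varphi}w(\cdot+\omega)=-e^{2\pi i\varphi}g_j/y(\cdot+\omega).
$$

Lemma 3 supplies smooth functions $M_j$ by induction.

Fix $k\ge1$ and let $\widetilde M=\sum_{j=0}^k\zeta^jM_j$. For small $\zeta$, this function is bounded and its imaginary part is bounded below by a positive constant. It satisfies the equation (13) with an added term $r(\theta)=\mathcal O(|\zeta|^{k+1})$ on the right, uniformly in $\theta$.

*Step 3: comparison with the Weyl function.* Let $z$ lie in an upper cone, close enough to $\lambda$ that $|r|\le\operatorname{Im}z/2$. Write $M=M_+$ and suppress $z$. Taking imaginary parts in (13) gives

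$$
\operatorname{Im}M(\theta)=|M(\theta)|^2\big(\operatorname{Im}z+\operatorname{Im}M(\theta+\omega)\big).\tag{14}
$$

The same identity holds for $\widetilde M$, with $\operatorname{Im}(z-r(\theta))$ in place of $\operatorname{Im}z$. Put $\Pi_n=\prod_{j=0}^nM(\theta+j\omega)$, and define $\widetilde\Pi_n$ in the same way. Iterating the two identities yields

$$
\sum_{n\ge0}|\Pi_n|^2\le(\operatorname{Im}z)^{-2},\qquad\sum_{n\ge0}|\widetilde\Pi_n|^2\le C(\operatorname{Im}z)^{-1}.
$$

For fixed $z$, the difference $D=M-\widetilde M$ is bounded in $\theta$, and

$$
D(\theta)=M(\theta)\widetilde M(\theta)\big(D(\theta+\omega)+r(\theta)\big).
$$

Since $\Pi_n\widetilde\Pi_n\to0$, iteration gives $D(\theta)=\sum_{n\ge0}\Pi_n\widetilde\Pi_n\,r(\theta+n\omega)$. By the Cauchy–Schwarz inequality, $D=\mathcal O(|\zeta|^{k-1/2})$ in every upper cone, uniformly in $\theta$. Cauchy's estimates then show that $\partial_z^lD\to0$ for $0\le l\le k-1$. As $k$ is arbitrary, the lemma follows for $M_+$.

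For $M_-$, repeat Steps 2 and 3 with $-\omega$ in place of $\omega$ and with leading term $1/\overline{M_0(\theta+\omega)}$. This term solves the equation (13) for $M_-$ at $z=\lambda$, and its argument has the same mean as that of $M_0$. Condition (11) is unchanged when $\omega$ changes sign. ∎

**Proof of Theorem 4.** Let $\lambda\in Z_0$. The Green's function $\mathcal G(n,n';z)$ of (7) is symmetric in $n$ and $n'$. Write $\theta_j=\theta+j\omega$. For $n\ge n'$ and $\operatorname{Im}z>0$, it is given by [17]

$$
\mathcal G(n,n';z)=\frac{\prod_{j=n'+1}^n\big(-M_+(\theta_j,z)\big)}{v(\theta_{n'})-z-M_+(\theta_{n'+1},z)-M_-(\theta_{n'-1},z)}.
$$

Work in an upper cone near $\lambda$. By Lemma 4, the denominator is bounded away from zero and has bounded derivatives. By (14),

$$
|M_+(\theta_j,z)|^2\le\operatorname{Im}M_+(\theta_j,z)\big/\operatorname{Im}M_+(\theta_{j+1},z).
$$

These bounds telescope, so the numerator is bounded uniformly in $n$ and $n'$. Its logarithmic derivative is a sum of $n-n'$ terms, which are uniformly bounded together with each of their derivatives. Hence, for every $k\ge0$,

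$$
|\partial_z^k\mathcal G(n,n';z)|\le C_k(1+|n-n'|)^k.
$$

Complex conjugation gives the same bound in lower cones. Since $f$ decreases rapidly,

$$
\big|\partial_z^k[R_A(z)f](n)\big|\le C_k'(1+|n|)^k\quad\text{nontangentially at }\lambda.\tag{15}
$$

Thus every derivative of $G_\phi$ is nontangentially bounded for every $\phi\in\Phi$, and $\sigma(\lambda)=\infty$. If also $\lambda\in\Sigma_f$, Theorem 1 and the last step in the proof of Theorem 2(b) give $\operatorname{ord}(\lambda)=m$ for every kernel of order $m$.

Finally, let $J$ be the inclusion of $\ell^2(\mathbb Z)$ into the space with norm $\sup_n(1+|n|)^{-m}|u(n)|$. By (15), both $G_J'$ and $G_J^{(m)}$ are nontangentially bounded. So the limits $G_\pm$ exist. Integrating (8) and its counterpart in the lower half-plane gives

$$
\Big\|Ju_\lambda^{(\epsilon)}-\frac{G_+-G_-}{2\pi i}\Big\|\le C\epsilon^m
$$

for small $\epsilon$, and hence for $0<\epsilon\le1$ after enlarging $C$. By (9) for the coordinate vectors, the limit equals $\rho_f(\lambda)u_\lambda$ outside a null set that does not depend on the kernel. Since $\Sigma_f\setminus Z_0$ is null, the theorem follows. ∎

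## References

[1] A. Avila, B. Fayad and R. Krikorian. A KAM scheme for SL(2,ℝ) cocycles with Liouvillean frequencies. *Geom. Funct. Anal.* 21, 2011.

[2] A. Avila and S. Jitomirskaya. The Ten Martini Problem. *Ann. of Math.* 170, 2009.

[3] A. Avila and S. Jitomirskaya. Hölder continuity of absolutely continuous spectral measures for one-frequency Schrödinger operators. *Comm. Math. Phys.* 301, 2011.

[4] A. P. Calderón and A. Zygmund. Local properties of solutions of elliptic partial differential equations. *Studia Math.* 20, 1961.

[5] M. J. Colbrook, C. Drysdale and A. Horning. Rigged dynamic mode decomposition: data-driven generalized eigenfunction decompositions for Koopman operators. arXiv:2405.00782.

[6] M. J. Colbrook, A. Horning and A. Townsend. Computing spectral measures of self-adjoint operators. *SIAM Rev.* 63, 2021.

[7] M. J. Colbrook, A. Horning and T. Xie. Computing generalized eigenfunctions in rigged Hilbert spaces. arXiv:2410.08343.

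[8] P. Deift and B. Simon. Almost periodic Schrödinger operators III. The absolutely continuous spectrum in one dimension. *Comm. Math. Phys.* 90, 1983.

[9] B. Fayad and R. Krikorian. Rigidity results for quasiperiodic SL(2,ℝ)-cocycles. *J. Mod. Dyn.* 3, 2009.

[10] I. M. Gel'fand and G. E. Shilov. *Generalized Functions, Vol. 3.* Academic Press, 1967.

[11] Y. Last. A relation between a.c. spectrum of ergodic Jacobi matrices and the spectra of periodic approximants. *Comm. Math. Phys.* 151, 1993.

[12] Y. Last and B. Simon. Eigenfunctions, transfer matrices, and absolutely continuous spectrum of one-dimensional Schrödinger operators. *Invent. Math.* 135, 1999.

[13] J. Marcinkiewicz and A. Zygmund. On the differentiability of functions and summability of trigonometrical series. *Fund. Math.* 26, 1936.

[14] Y. Meyer. *Wavelets, Vibrations and Scalings.* American Mathematical Society, 1998.

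[15] H. S. Shapiro. A Tauberian theorem related to approximation theory. *Acta Math.* 120, 1968.

[16] E. M. Stein. *Singular Integrals and Differentiability Properties of Functions.* Princeton University Press, 1970.

[17] G. Teschl. *Jacobi Operators and Completely Integrable Nonlinear Lattices.* American Mathematical Society, 2000.

[18] J. Wang, J. You and Q. Zhou. Response solutions for quasi-periodically forced harmonic oscillators. *Trans. Amer. Math. Soc.* 369, 2017.

[19] Z. Wang and Q. Zhou. Square-root profiles and sharp Fourier decay of quasiperiodic spectral measures. arXiv:2610.18259.
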